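\documentclass[reqno]{amsart}
\usepackage{times,amssymb,amsmath,amsthm,bbm}
\usepackage[mathscr]{eucal}
\usepackage[top=1.4in,bottom=1.4in,left=1.25in,right=1.25in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newcommand{\cX}{{\mathscr X}}
\newcommand{\bb}{{\mathbbm 1}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Discrepancy for balls of a single radius in the Hamming space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For odd $n$, a union of antipodal pairs in $\{0,1\}^n$ has zero discrepancy with respect to the balls of radius $(n-1)/2$. We show that for codes of rate bounded away from one this radius is the only exception. If $N\le 2^{(1-\eps)n}$ and $n$ is large, then for every other radius $t\le n-1$ every $N$-point set has mean square discrepancy at least $c(\eps)N2^{-n}\binom{n-1}{t}$. If also $N\ge 2^{\eps n}$, one set attains this order for all the radii at once. For such $N$ this determines the extremal quadratic discrepancy with arbitrary weights up to a constant factor. The main tool is a lower bound on the dual distance distribution that allows us to discard an arbitrary small proportion of the weights.
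\end{abstract}
\maketitle

\section{Introduction}
\subsection{Basic definitions.}
We write $\cX_n=\{0,1\}^n=\mathbb F_2^n$ for the binary Hamming space, $d(x,y)$ for its metric, and $|x|$ for the weight of $x$. The ball of radius $t$ about $y$ is $B(y,t)$, and $v(t)$ is its volume. We often use the estimate $v(t)\le 2^{nh(t/n)}$, $t\le n/2$, where $h$ is the binary entropy. A code $Z_N$ is a subset of $\cX_n$ of size $N\ge1$.

Following Barg and Skriganov \cite{BS}, put
$$
D(Z_N,y,t)=|B(y,t)\cap Z_N|-N2^{-n}v(t),\qquad 0\le t\le n-1 .
$$
Our subject is the discrepancy for one prescribed radius,
$$
D_p^{(t)}(Z_N)=\Bigl(2^{-n}\sum\nolimits_{y\in\cX_n}|D(Z_N,y,t)|^p\Bigr)^{1/p},
$$
with the maximum over $y$ when $p=\infty$. For a probability vector $G=(g_0,\dots,g_{n-1})$, the weighted quadratic discrepancy of \cite{BS} is given by
$$
D_2(G,Z_N)^2=\sum\nolimits_{t=0}^{n-1}g_t\,D_2^{(t)}(Z_N)^2 .
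$$
The minima of these quantities over all codes of size $N$ are denoted by $D_p^{(t)}(n,N)$ and $D_2(G,n,N)$.

Three facts lead to our question.

(i) The complement of $B(y,t)$ is the ball of radius $n-1-t$ about the antipodal point $y+1^n$. Hence $D_p^{(t)}(Z_N)=D_p^{(n-1-t)}(Z_N)$.

(ii) For odd $n$, the balls of radius $m=(n-1)/2$ are called hemispheres. By \cite[Thm.~3.1]{BS}, $D_p^{(m)}(n,N)$ equals $0$ for even $N$ and $1/2$ for odd $N$. These values are attained by every code that consists of antipodal pairs and at most one more point.

(iii) Very dense codes can have zero discrepancy for many radii. The Hamming code, of size $2^n/(n+1)$, does so for every odd $t$; see Remark 2.1 below.

Is there a radius other than $(n-1)/2$ for which a code of fixed rate less than one can have exceptionally small discrepancy?

\subsection{Earlier results.}
For the uniform weights $G_1=(1/n,\dots,1/n)$ and $N\le2^{n-1}$, Barg \cite{Barg} proved that
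\begin{equation}\label{eq:barg}
c\,n^{-3/4}N^{1/2}\le D_2(G_1,n,N)\le C\,n^{-1/4}N^{1/2}.
\end{equation}
He also showed that binary perfect codes minimize this discrepancy, a result extended to all alphabets in \cite{Zab}. For general weights, \cite{BS} gives upper bounds by independent and by jittered sampling. The quantity $D_2^{(t)}$ appears, in other normalizations, as the error of smoothing a code by ball noise \cite{PB} and as the tiling defect at the parameters of a perfect code \cite{GZ}. Upper bounds on $D_\infty^{(t)}$ for random linear codes are proved in \cite{Doron}. Apart from the case of hemispheres, we know of no earlier lower bound of the right order for a prescribed radius when the balls contain, on average, exponentially many points of the code.

In continuous spaces the one-radius problem is classical. Its difficulty is that the Fourier coefficients of a ball oscillate and can be very small. Montgomery \cite{Mont} overcame this for discs in the torus by using two radii. For spheres and projective spaces, sharp bounds for one radius were obtained in \cite{BMS,BGGM} under arithmetic conditions on the radius that exclude small coefficients. In the Hamming space the coefficients are values of Krawtchouk polynomials, which can vanish at integer points in nontrivial ways; see \cite{KL}. We make no attempt to exclude such values. We show instead that they are few, and that the spectrum of a code cannot be concentrated on a small set of weights.

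Our main result, Theorem \ref{thm:lower}, states that if $N\le2^{(1-\eps)n}$ and $n\ge n_0(\eps)$, then
$$
D_2^{(t)}(n,N)^2\ge c(\eps)\,N2^{-n}\binom{n-1}t\qquad\text{for every } t\ne\frac{n-1}2 .
$$
When also $N\ge2^{\eps n}$, we construct one code that meets this bound up to a constant for all $t$ (Theorem \ref{thm:upper}). This gives the order of $D_2(G,n,N)$ for all $G$ in that range (Corollary \ref{cor:G}). The method also shows that a long linear code of rate at least $\eps$ has linearly many weights at which its weight distribution is at least a constant times the binomial one (Corollary \ref{cor:binom}).

Throughout, $0<\eps<1$ is fixed. Unless stated otherwise, $c,C$ and the constants implied by $\asymp$ are positive and depend only on $\eps$.

\section{Bounds on \texorpdfstring{$D_2^{(t)}(n,N)$}{the discrepancy}}
\subsection{Krawtchouk expansions.}
We recall some standard facts; see \cite[Ch.~5]{MS}. The Krawtchouk polynomials $K_w=K_w^{(n)}$ satisfy
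\begin{equation}\label{eq:gf}
\sum\nolimits_{w=0}^nK_w(k)\sigma^w=(1+\sigma)^{n-k}(1-\sigma)^k .
\end{equation}
Norms and inner products of functions on $\cX_n$ refer to the counting measure. Let $\Pi_k$ be the orthogonal projector on the span of the characters $(-1)^{(u,x)}$ with $|u|=k$. Its kernel is $2^{-n}K_k(d(x,y))$. The operator $S_w$ of summation over the spheres of radius $w$ equals $\sum_kK_w(k)\Pi_k$.

Given a code, let $f=\bb_{Z_N}$ and $\widehat f(u)=\sum_{z\in Z_N}(-1)^{(u,z)}$. The dual distance distribution of the code is $A_k^\bot=N^{-2}\sum_{|u|=k}\widehat f(u)^2$. We normalize it by putting
$$
\pi_k=N^{-1}\|\Pi_kf\|_2^2=N2^{-n}A_k^\bot .
$$
For $k\ge1$ the ball of radius $t$ has the eigenvalue $L_t(k)=\sum_{w\le t}K_w(k)=K_t^{(n-1)}(k-1)$. Therefore
\begin{equation}\label{eq:parseval}
D_2^{(t)}(Z_N)^2=N2^{-n}\sum\nolimits_{k=1}^n\pi_kL_t(k)^2 .
\end{equation}
The matrix with entries
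\begin{equation}\label{eq:U}
U_{t,j}=2^{-(n-1)/2}\binom{n-1}j^{1/2}\binom{n-1}t^{-1/2}L_t(j+1),\qquad 0\le t,j\le n-1,
\end{equation}
is symmetric and orthogonal. Finally, put
$$
\Lambda_r(k)=\sum\nolimits_{w=0}^r\binom nw^{-1}K_w(k)^2 .
$$
Then $\Lambda_r(k)\ge1$, and $\Lambda_n(k)=2^n/\binom nk$ by orthogonality.

\subsection{The lower bound.}
\begin{theorem}\label{thm:lower}
There are $c=c(\eps)>0$ and $n_0=n_0(\eps)$ such that for $n\ge n_0$, every code of size $N\le2^{(1-\eps)n}$ and every integer $0\le t\le n-1$ with $t\ne(n-1)/2$,
\begin{equation}\label{eq:lower}
D_2^{(t)}(Z_N)^2\ge c\,N2^{-n}\binom{n-1}t .
\end{equation}
The same bound holds for $D_p^{(t)}(Z_N)^2$, $2\le p\le\infty$.
\end{theorem}

{\em Remark 2.1.} Some restriction on $N$ is necessary. The only nonzero dual weight of the Hamming code is $k=(n+1)/2$. For this $k$ the number $L_t(k)$ is the coefficient of $\sigma^t$ in $(1-\sigma^2)^{(n-1)/2}$, so \eqref{eq:parseval} vanishes for every odd $t$.

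The proof has two ingredients. The first one, proved in Section \ref{sec:dual}, concerns the code only.

\begin{theorem}\label{thm:dual}
There are $\delta,c>0$ and $n_0$, depending only on $\eps$, with the following property. Let $n\ge n_0$, $N\le2^{(1-\eps)n}$ and $\eps n\le r\le n$. Then for every code $Z_N$ and every set $E\subset\{0,\dots,n\}$ with $|E|\le\delta n$,
\begin{equation}\label{eq:dual}
\sum\nolimits_{k\notin E}\pi_k\Lambda_r(k)\ge cn .
\end{equation}
\end{theorem}

The second one, proved in Section \ref{sec:kraw}, concerns the ball only. This is where the hemisphere is excluded.

\begin{proposition}\label{prop:kraw}
For every $\delta>0$ there are $c>0$ and $n_0$, depending only on $\eps$ and $\delta$, such that for $n\ge n_0$ and every integer $\eps n\le t<(n-1)/2$ the inequality
\begin{equation}\label{eq:kraw}
L_t(k)^2\ge\frac cn\binom{n-1}t\Lambda_t(k)
\end{equation}
holds for all but at most $\delta n$ values $k\in\{1,\dots,n\}$.
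\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By fact (i) we may assume that $t<(n-1)/2$. Define $\eps_1\in(0,1/2)$ by $h(\eps_1)=\eps/2$. Then $\eps_1<\eps$.

Let $t<\eps_1n$. For a uniformly random $y$, the integer $|B(y,t)\cap Z_N|$ has mean $\mu=N2^{-n}v(t)\le2^{-\eps n/2}\le1/2$. Its variance is therefore at least $\mu-\mu^2\ge\mu/2$. This gives \eqref{eq:lower}, since $v(t)\ge\binom{n-1}t$.

Let $t\ge\eps_1n$. Take $\delta$ from Theorem \ref{thm:dual} applied with $\eps_1$, and apply Proposition \ref{prop:kraw} with $\eps_1$ and $\delta/2$. Let $E$ consist of $0$ and the values of $k$ for which \eqref{eq:kraw} fails. Then $|E|\le\delta n$ for large $n$. By \eqref{eq:parseval} and \eqref{eq:kraw},
$$
D_2^{(t)}(Z_N)^2\ge N2^{-n}\binom{n-1}t\,\frac cn\sum\nolimits_{k\notin E}\pi_k\Lambda_t(k),
$$
and \eqref{eq:dual} with $r=t$ proves \eqref{eq:lower}. The last assertion holds because $D_p^{(t)}$ is nondecreasing in $p$.
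\end{proof}

\subsection{The upper bound.}
We use an initial segment of a random digital sequence, a standard construction in the theory of uniform distribution \cite{Nied}.

\begin{theorem}\label{thm:upper}
Let $2^{\eps n}\le N\le2^{(1-\eps)n}$ and $n\ge n_0(\eps)$. There is a code $Z_N$, formed of antipodal pairs and at most one more point, such that
$$
D_2^{(t)}(Z_N)^2\le C\,N2^{-n}\binom{n-1}t\qquad\text{for all }0\le t\le n-1 .
$$
\end{theorem}

\begin{proof}
Using \eqref{eq:U}, we rewrite \eqref{eq:parseval} as
$$
D_2^{(t)}(Z_N)^2=N2^{-n}\binom{n-1}t\sum_{k=1}^n\frac n{2k}\,\frac{NA_k^\bot}{\binom nk}\,U_{t,k-1}^2 .
$$
The rows of $U$ are unit vectors, so it suffices to find a code of the required form with
\begin{equation}\label{eq:goal}
NA_k^\bot\le C\,\frac kn\binom nk,\qquad k=1,\dots,n .
\end{equation}

Let $\ell=\lceil\log_2N\rceil$. Put $e_0=1^n$ and choose $e_1,\dots,e_{\ell-1}\in\cX_n$ independently and uniformly. These $\ell$ vectors are linearly independent with probability at least $1-2^{\ell-n}=1-o(1)$. For $0\le j<N$ let $z_j=\sum_ij_ie_i$, where $j=\sum_ij_i2^i$ is the binary expansion. If the $e_i$ are linearly independent, the points $z_j$ are distinct. They form a code of the required kind, because $z_{2j+1}=z_{2j}+1^n$.

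For $u\ne0$ let $i(u)$ be the least $i$ with $(u,e_i)=1$, and let $i(u)=\ell$ if there is none. If $i(u)<\ell$, the sequence $(-1)^{(u,z_j)}$ splits into blocks, each made of $2^{i(u)}$ equal terms followed by $2^{i(u)}$ opposite ones, and only the last block can be incomplete. So in all cases $|\widehat f(u)|\le2^{i(u)}$, and
$$
\frac{NA_k^\bot}{\binom nk}\le2X_k,\qquad\text{where}\quad X_k=2^{-\ell}\binom nk^{-1}\sum_{|u|=k}4^{i(u)} .
$$
The variables $i(u)$, $u\neq0$, are pairwise independent, and $\Pr(i(u)\ge i)\le2^{1-i}$. With $\mu_k=2^{-\ell}\binom nk$ this gives
$$
\EE X_k\le4,\qquad\Var X_k\le4/\mu_k,\qquad\EE X_k^{3/4}\le7\mu_k^{1/4},
$$
where the last bound uses the subadditivity of $x^{3/4}$.

By the assumption on $N$, there is $\gamma=\gamma(\eps)>0$ such that $\mu_k\le2^{-\gamma n}$ for $k\le\gamma n$ and $\mu_k\ge2^{\gamma n}$ for $|k-n/2|\le\gamma n$. Moreover, $\mu_{k+1}\ge(1+\gamma)\mu_k$ for $k\le(1/2-\gamma)n$, and $\mu_k=\mu_{n-k}$. For $A>4/\gamma$, the inequalities of Chebyshev and Markov yield
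$$
\sum_{k=1}^n\Pr\Bigl(X_k>\frac{Ak}n\Bigr)\le\frac4{(A\gamma-4)^2}\sum_{k:\,\mu_k\ge1}\frac1{\mu_k}+\frac7{A^{3/4}}\sum_{k\ge1:\,\mu_k<1}\Bigl(\frac nk\Bigr)^{3/4}\mu_k^{1/4}.
$$
By the properties of $\mu_k$ just listed, both sums on the right are bounded in terms of $\eps$. For a large $A=A(\eps)$ the right-hand side is below $1/2$. Hence with positive probability we obtain a code that satisfies \eqref{eq:goal}.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper}, together with fact (ii), settle the case of arbitrary weights.

\begin{corollary}\label{cor:G}
Let $2^{\eps n}\le N\le2^{(1-\eps)n}$ and $n\ge n_0(\eps)$. Uniformly over all weights $G$,
$$
D_2(G,n,N)^2\asymp g_*+N2^{-n}\sum_{t\ne(n-1)/2}g_t\binom{n-1}t ,
$$
where $g_*=g_{(n-1)/2}$ if $n$ and $N$ are both odd, and $g_*=0$ otherwise. The code of Theorem \ref{thm:upper} is optimal up to a constant factor for all $G$ simultaneously.
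\end{corollary}

{\em Remark 2.2.} Let $N$ be in the range of the corollary. For $0<|t-\frac{n-1}2|\le\sqrt n$ we get $D_2^{(t)}(n,N)\asymp N^{1/2}n^{-1/4}$. Thus the effect in fact (ii) disappears when the radius changes by one, and it has no analog for even $n$.

For $t\le(1/2-\eps)n$ we get $D_2^{(t)}(n,N)^2\asymp N2^{-n}v(t)$, which is the order given by independent random points. For such radii neither jittered sampling nor any other construction gains more than a constant factor over independent points.

For the uniform weights in \eqref{eq:barg} the order is $(N/n)^{1/2}$. This case is much easier, since summation over $t$ removes the small values of $L_t$.

\section{The dual distance distribution outside a small set of weights}\label{sec:dual}
Before proving Theorem \ref{thm:dual}, we state what it says about weight distributions.

\begin{corollary}\label{cor:binom}
There are $\delta,c>0$, depending only on $\eps$, such that for $n\ge n_0(\eps)$ every code of size $N\le2^{(1-\eps)n}$ satisfies $A_k^\bot\ge c\binom nk/N$ for more than $\delta n$ values of $k$. In particular, for a linear code $\mathscr C\subseteq\cX_n$ of dimension at least $\eps n$ there are more than $\delta n$ values of $k$ such that $\mathscr C$ has at least $c\binom nk|\mathscr C|2^{-n}$ words of weight $k$.
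\end{corollary}

{\em Remark 3.1.} Delsarte \cite{Del} proved that a code with $s$ nonzero dual weights satisfies $Nv(s)\ge2^n$. This gives linearly many $k$ with $A_k^\bot>0$, but no bound on these numbers. The linear programming arguments of \cite{KaL,Lit} locate one large component of a distance distribution. The corollary gives linearly many components of at least the binomial order. The constant $\delta$ must depend on $\eps$: repeating each coordinate of $\cX_{n/l}$ $l$ times gives a code of rate $1/l$ with $n/l$ nonzero weights.

\begin{proof}
Apply Theorem \ref{thm:dual} with $r=n$, so that $\pi_k\Lambda_n(k)=NA_k^\bot/\binom nk$. Let $E$ be the set of $k$ for which this number is at least $c/3$, where $c$ is the constant in \eqref{eq:dual}. Then \eqref{eq:dual} fails for $E$, so $|E|>\delta n$. For the second assertion take $Z_N=\mathscr C^\bot$.
\end{proof}

The proof of Theorem \ref{thm:dual} has two parts. If the sum in \eqref{eq:dual} is small, we first show that half of the points of the code have few close neighbors. We then bound a positive kernel from below by its diagonal, as in the Cassels--Montgomery inequality \cite{Mont}. The first part lets us remove the weights in $E$ from the expansion of this kernel at little cost.

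For the rest of this section, define $\beta\in(0,1/2)$ by $h(\beta)=\eps/3$, and note that $\beta\le\eps/6$.

\subsection{Close neighbors.}
The next lemma uses interpolation on $E$, in the spirit of Delsarte's annihilator polynomial \cite{Del}.

\begin{lemma}\label{lem:neighbors}
For every $\eta>0$ there are $\delta>0$ and $n_0$, depending only on $\eps$ and $\eta$, with the following property. Let $n\ge n_0$, $N\le2^{(1-\eps)n}$, $\eps n\le r\le n$, $|E|\le\delta n$, and
\begin{equation}\label{eq:H}
\sum\nolimits_{k\notin E}\pi_k\Lambda_r(k)\le n .
\end{equation}
Then at least $N/2$ points $z\in Z_N$ satisfy
\begin{equation}\label{eq:good}
|B(z,w)\cap Z_N|\le e^{2\eta n}(2/\beta)^w,\qquad w=0,\dots,n .
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu_w=S_wf/(N\binom nw)$. This is the probability distribution of a uniform point of $Z_N$ shifted by a uniform vector of weight $w$. Put $s=\lfloor\beta n\rfloor$ and
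$$
Y=\{y:\ S_sf(y)>e^{\eta n}\},\qquad\text{so that}\quad|Y|\le e^{-\eta n}N\binom ns .
$$
The main task is to show that $\nu_s(Y)=o(1)$.

{\bf Step 1.} Fix $\gamma\in(0,\beta/2)$ with $(3/\beta)^\gamma\le e^{\eta/2}$. Put $j=\lfloor\gamma n\rfloor$ and $s'=s-j$. For large $n$,
\begin{equation}\label{eq:ratio}
\binom ns\le(n/s')^j\binom n{s'}\le e^{\eta n/2}\binom n{s'} .
\end{equation}
Let $q=j/(n-2s')\in[\gamma/2,2\gamma]$ and $\tau=1-2q\in(0,e^{-\gamma}]$. The operator $T=\sum_k\tau^k\Pi_k$ flips the coordinates independently with probability $q$. Hence $T\nu_{s'}$ is a convex combination of the $\nu_w$.

A vector of weight $s'$ acquires weight $s$ if $\lfloor qs'\rfloor$ of its ones and $\lfloor qs'\rfloor+j$ of its zeros are flipped. Since $q(n-s')=qs'+j$, each of these two numbers is within $1$ of the mean of the corresponding binomial distribution. By Stirling's formula the event has probability at least $n^{-2}$ for large $n$. Therefore
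\begin{equation}\label{eq:compare}
\nu_s(Y)\le n^2\langle T\nu_{s'},\bb_Y\rangle .
\end{equation}

{\bf Step 2.} Consider the interpolation polynomial
$$
R(x)=\sum_{k\in E,\ k>s}\tau^k\prod_{i\in E\setminus\{k\}}\frac{x-i}{k-i},
$$
and write $T=T_1+T_2+T_3$, where $T_1=\sum_{k\le s}\tau^k\Pi_k$ and $T_2=\sum_kR(k)\Pi_k$.

The kernel of $T_1$ is at most $2^{-n}v(s)$ in absolute value, so
$$
|\langle T_1\nu_{s'},\bb_Y\rangle|\le2^{-n}v(s)|Y|\le2^{-n}Nv(s)^2\le2^{-\eps n/3}.
$$

Next, $T_2=R(M)$, where $M=\sum_kk\Pi_k=(n-S_1)/2$. For $0\le i\le n$ the operator $M-i$ has norm at most $n$ on $\ell_1(\cX_n)$. If $E$ is empty, then $T_2=0$. Otherwise let $l=|E|-1$. If $k\in E$ exceeds exactly $a$ elements of $E$, then $\prod_{i\in E\setminus\{k\}}|k-i|\ge a!\,(l-a)!\ge2^{-l}l!$. Hence
$$
|\langle T_2\nu_{s'},\bb_Y\rangle|\le\|T_2\|_{1\to1}\le|E|\,e^{-\gamma\beta n}\frac{(2n)^l}{l!}\le n\,e^{-\gamma\beta n}(2e/\delta)^{\delta n}\le e^{-\gamma\beta n/2},
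$$
provided that $\delta$ is small in terms of $\gamma\beta$ and $n$ is large. In particular, the eigenvalues $R(k)$ of $T_2$ lie in $[-1,1]$.

It follows that $T_3=\sum_k\kappa_k\Pi_k$, where $|\kappa_k|\le2$ for all $k$ and $\kappa_k=0$ for $k\in E$. Since $s'\le r$, assumption \eqref{eq:H} gives
$$
\|T_3\nu_{s'}\|_2^2\le\frac4{N\binom n{s'}^2}\sum_{k\notin E}\pi_kK_{s'}(k)^2\le\frac{4n}{N\binom n{s'}} .
$$
By the Cauchy--Schwarz inequality and \eqref{eq:ratio}, $|\langle T_3\nu_{s'},\bb_Y\rangle|\le2\sqrt n\,e^{-\eta n/4}$. All three contributions are exponentially small, so \eqref{eq:compare} implies that $\nu_s(Y)=o(1)$.

{\bf Step 3.} Let $Y'$ be the set of $y$ such that $\nu_i(y)>n^2\nu_s(y)$ for some $0\le i\le n$. Each $\nu_i$ has total mass one, so $\nu_s(Y')\le(n+1)/n^2$. Thus $\nu_s(Y\cup Y')\le1/2$ for large $n$. Consequently, for at least $N/2$ points $z\in Z_N$ there is a point $y\notin Y\cup Y'$ with $d(z,y)=s$. For such $z$ and $y$,
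$$
|B(z,w)\cap Z_N|\le\sum_{i\le\min(s+w,n)}N\binom ni\nu_i(y)\le n^2e^{\eta n}\sum_{i\le\min(s+w,n)}\frac{\binom ni}{\binom ns}\le n^2(n+1)e^{\eta n}\Bigl(\frac ns\Bigr)^w .
$$
For large $n$ this implies \eqref{eq:good}.
\end{proof}

\subsection{Two auxiliary estimates.}
Put
$$
\rho_0=\beta/18,\qquad I=[\rho_0,2\rho_0],\qquad b_\rho(k)=(1+\rho)^{n-k}(1-\rho)^k .
$$
By \eqref{eq:gf}, the operator $\sum_kb_\rho(k)\Pi_k$ has the positive kernel $\rho^{d(x,y)}$.

\begin{lemma}\label{lem:b}
For $\eps n\le r\le n$ and $0\le k\le n$ we have $\int_Ib_\rho(k)\,d\rho\le Cn^{-1}\Lambda_r(k)$.
\end{lemma}

\begin{proof}
Substitute $\rho=2\sigma/(1+\sigma^2)$ with $0<\sigma<1$. Then $\sigma\in[\rho_0/2,2\rho_0]$ and $d\rho\le2\,d\sigma$. By \eqref{eq:gf},
$$
b_\rho(k)^{1/2}=\sum_{w=0}^n\varphi_w(\sigma)\binom nw^{-1/2}K_w(k),\qquad\varphi_w(\sigma)=\binom nw^{1/2}\frac{\sigma^{w}}{(1+\sigma^2)^{n/2}}.
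$$
A term with $w>r$ is at most $\binom nw\sigma^w\le(e\sigma/\eps)^w\le2^{-w}$ in absolute value. Applying the Cauchy--Schwarz inequality to the other terms, we find
$$
b_\rho(k)\le2\Bigl(\sum_{w\le r}\varphi_w(\sigma)\Bigr)\sum_{w\le r}\varphi_w(\sigma)\binom nw^{-1}K_w(k)^2+2\cdot4^{-r}.
$$
The numbers $\varphi_w(\sigma)^2$ form the binomial distribution with parameter $\lambda=\sigma^2/(1+\sigma^2)$, which is bounded away from $0$ and $1$. By Stirling's formula, $\varphi_w(\sigma)\le Cn^{-1/4}\exp(-c(w-\lambda n)^2/n)$. Hence $\sum_w\varphi_w(\sigma)\le Cn^{1/4}$ and $\int_{\rho_0/2}^{2\rho_0}\varphi_w(\sigma)\,d\sigma\le Cn^{-3/4}$. It remains to integrate and to recall that $\Lambda_r(k)\ge1$.
\end{proof}

We also need a slowly varying majorant of $E$, which comes from a standard projection argument.

\begin{lemma}\label{lem:chi}
For every $E\subset\{0,\dots,n\}$ there is an $n$-periodic trigonometric polynomial
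$\chi(x)=\sum_\theta\chi_\theta e^{i\theta x}$ with frequencies $|\theta|\le\rho_0$ such that
$$
0\le\chi\le1\ \text{ on }\mathbb R,\qquad\chi=1\ \text{ on }E,\qquad\int_0^n\chi(x)\,dx\le\frac{2\pi|E|}{\rho_0}.
$$
\end{lemma}

\begin{proof}
Let $l=\lceil\rho_0n/2\pi\rceil$, and consider the unit vectors $\mathbf e(x)=l^{-1/2}(e^{2\pi ijx/n})_{j=0}^{l-1}\in\mathbb C^l$. Let $P$ be the orthogonal projector on the span of $\{\mathbf e(k):k\in E\}$, and put $\chi(x)=\langle P\mathbf e(x),\mathbf e(x)\rangle$. The frequencies of $\chi$ are at most $2\pi(l-1)/n\le\rho_0$ in absolute value. The first two properties are clear, and the constant term of $\chi$ is $l^{-1}\operatorname{tr}P\le|E|/l$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dual}.}
Put $\eta=\rho_0^2/20$ and $w_0=2\eta n$. Let $\delta$ be at most the value given by Lemma \ref{lem:neighbors}; one more condition on $\delta$ appears in Step 3. We may assume \eqref{eq:H}, since otherwise there is nothing to prove.

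{\bf Step 1.} Let $Z'$ be the set of points of $Z_N$ that satisfy \eqref{eq:good}, and let $f'=\bb_{Z'}$. Put
$$
a_w=\frac1N\bigl|\{(z',z)\in Z'\times Z_N:\ d(z',z)=w\}\bigr|,\qquad W(\rho)=\sum_{w=0}^na_w\rho^w .
$$
By Lemma \ref{lem:neighbors}, $a_w\le e^{w_0}(2/\beta)^w$, and $W(\rho)\ge a_0\ge1/2$ for $\rho\in I$. Further, let
$$
\pi_k'=\frac1N\|\Pi_kf'\|_2^2,\qquad\varpi_k=\frac1N\langle\Pi_kf,f'\rangle=2^{-n}\sum_wa_wK_k(w).
$$
Then $\varpi_k^2\le\pi_k\pi_k'$. Since $0\le f'\le f$ and the kernel $\rho^{d(x,y)}$ is positive,
\begin{equation}\label{eq:W}
\sum\nolimits_kb_\rho(k)\varpi_k=W(\rho),\qquad\sum\nolimits_kb_\rho(k)\pi_k'\le W(\rho).
\end{equation}
Take $\chi$ from Lemma \ref{lem:chi} and put
$$
V(\rho)=\sum\nolimits_k\chi(k)b_\rho(k)\varpi_k .
$$
We shall show that $|V(\rho)|\le W(\rho)/2$ on at least half of the interval $I$.

{\bf Step 2.} Fix $\rho\in I$. Define $F_w(\theta)$ by the following identity, a consequence of \eqref{eq:gf}:
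$$
\rho^wF_w(\theta)=2^{-n}\sum_kb_\rho(k)K_k(w)e^{ik\theta}
=e^{in\theta/2}\Bigl(\cos\frac\theta2-i\rho\sin\frac\theta2\Bigr)^{n-w}\Bigl(\rho\cos\frac\theta2-i\sin\frac\theta2\Bigr)^w .
$$
Then
\begin{equation}\label{eq:V}
V(\rho)=\sum\nolimits_wa_w\rho^w\sum\nolimits_\theta\chi_\theta F_w(\theta).
\end{equation}
For $|\theta|\le\rho_0$ we have $\rho^w|F_w(\theta)|\le(3\rho_0)^w=(\beta/6)^w$. There are at most $n$ frequencies, and $|\chi_\theta|\le1$. So the terms with $w>w_0$ contribute at most $ne^{w_0}\sum_{w>w_0}3^{-w}=o(1)$ to \eqref{eq:V}.

Now let $w\le w_0$. For $|\theta|\le1$ write $F_w(\theta)=\exp(ix_w(\rho)\theta+\Psi(\theta))$, where
$$
x_w(\rho)=\tfrac12\bigl((1-\rho)n-w(\rho^{-1}-\rho)\bigr)
$$
and $\Psi$ is smooth with $\Psi(0)=0$. Differentiation gives $\Psi'(0)=0$ and
$$
\Psi''(\theta)=\frac{1-\rho^2}4\Bigl(-\frac{n-w}{(\cos\frac\theta2-i\rho\sin\frac\theta2)^2}+\frac w{(\rho\cos\frac\theta2-i\sin\frac\theta2)^2}\Bigr).
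$$
The number $(\cos\frac\theta2-i\rho\sin\frac\theta2)^{-2}$ has modulus in $[1,2]$ and argument in $[-1,1]$, so its real part exceeds $1/2$. The second fraction has modulus at most $w_0/\rho_0^2=n/10$. As $\rho<1/50$ and $w<n/100$, we obtain $\operatorname{Re}\Psi''\le-n/20$ and $|\Psi''|\le n$. Hence
\begin{equation}\label{eq:gauss}
|e^{\Psi(\theta)}|\le e^{-n\theta^2/40},\qquad|\Psi'(\theta)|\le n|\theta|\qquad(|\theta|\le1).
\end{equation}

Fix a smooth function $\phi$ supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Write $\phi(\theta)e^{\Psi(\theta)}=\int_{\mathbb R}\psi(x)e^{i\theta x}dx$. By \eqref{eq:gauss} and the bound on $\Psi''$, the $L_1$-norms of $\phi e^\Psi$ and of its second derivative are at most $Cn^{-1/2}$ and $Cn^{1/2}$, respectively. Fourier inversion gives $|\psi(x)|\le C\sqrt n/(n+x^2)$. Since $\phi=1$ at all frequencies of $\chi$, and $\chi\ge0$,
$$
\Bigl|\sum_\theta\chi_\theta F_w(\theta)\Bigr|=\Bigl|\int_{\mathbb R}\psi(x)\chi(x+x_w(\rho))\,dx\Bigr|\le C\widetilde\chi(x_w(\rho)),
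\qquad\widetilde\chi(\xi):=\int_{\mathbb R}\frac{\sqrt n\,\chi(x+\xi)}{n+x^2}\,dx .
$$
Here $\widetilde\chi\ge0$ and $\int_0^n\widetilde\chi=\pi\int_0^n\chi\le C\delta n$. We have shown that, uniformly in $\rho\in I$,
\begin{equation}\label{eq:VW}
\frac{|V(\rho)|}{W(\rho)}\le C\sum_{w\le w_0}\frac{a_w\rho^w}{W(\rho)}\,\widetilde\chi(x_w(\rho))+o(1).
\end{equation}

{\bf Step 3.} We average \eqref{eq:VW} over $\rho$. For $w\le w_0$ and $\rho\in I$, the number $x_w(\rho)$ lies in $[0,n]$, decreases in $w$, and satisfies
$$
x_w'(\rho)=\tfrac12\bigl(-n+w(\rho^{-2}+1)\bigr)\le-n/3 .
$$
The probability distributions $(a_w\rho^w/W(\rho))_w$ have monotone likelihood ratios, so they increase stochastically with $\rho$. Thus their quantile functions $w(\rho,\omega)$, $0<\omega<1$, are nondecreasing in $\rho$.

For a fixed $\omega$, the set $I_\omega=\{\rho\in I:w(\rho,\omega)\le w_0\}$ is an interval. On it the map $\rho\mapsto x_{w(\rho,\omega)}(\rho)$ has finitely many jumps, all of them downward, and its derivative between the jumps is at most $-n/3$. This map is therefore injective, and a change of variable gives
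$$
\int_{I_\omega}\widetilde\chi\bigl(x_{w(\rho,\omega)}(\rho)\bigr)\,d\rho\le\frac3n\int_0^n\widetilde\chi\le C\delta .
$$
Integrating over $\omega$ and using \eqref{eq:VW}, we get $\int_I|V|/W\,d\rho\le C\delta+o(1)$. Choose $\delta=\delta(\eps)$ so small that this is at most $\rho_0/4$ for large $n$. Then the set $I'=\{\rho\in I:|V(\rho)|\le W(\rho)/2\}$ has measure at least $\rho_0/2$.

{\bf Step 4.} Let $\rho\in I'$. The function $1-\chi$ takes values in $[0,1]$ and vanishes on $E$. By \eqref{eq:W} and the Cauchy--Schwarz inequality,
$$
\frac{W(\rho)}2\le\sum_k(1-\chi(k))b_\rho(k)\varpi_k\le\sum_{k\notin E}b_\rho(k)\sqrt{\pi_k\pi_k'}\le\Bigl(\sum_{k\notin E}b_\rho(k)\pi_k\Bigr)^{1/2}W(\rho)^{1/2}.
$$
Hence $\sum_{k\notin E}b_\rho(k)\pi_k\ge W(\rho)/4\ge1/8$. We integrate over $I'$ and apply Lemma \ref{lem:b}:
$$
\frac{\rho_0}{16}\le\sum_{k\notin E}\pi_k\int_Ib_\rho(k)\,d\rho\le\frac Cn\sum_{k\notin E}\pi_k\Lambda_r(k).
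$$
This proves Theorem \ref{thm:dual}. \qed

\section{Small values of Krawtchouk polynomials}\label{sec:kraw}
It remains to prove Proposition \ref{prop:kraw}. The estimate must be uniform as $t$ approaches $(n-1)/2$, where half of the values $L_t(k)$ vanish. For this reason we work directly with the three-term recurrence. In this section constants depend on $\eps$ and $\delta$, and we assume that $\delta<1$.

Put $\alpha_j=\sqrt{j(n-j)}$ and $\lambda_j=n-1-2j$. In the normalization \eqref{eq:U}, the recurrence for Krawtchouk polynomials reads
\begin{equation}\label{eq:rec}
\lambda_jU_{w,j}=\alpha_wU_{w-1,j}+\alpha_{w+1}U_{w+1,j}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:kraw}]
Since $K_w=L_w-L_{w-1}$ (with $L_{-1}=0$) and $\binom nw=\binom{n-1}w+\binom{n-1}{w-1}$, we have
$$
\Lambda_t(k)\le4\sum\nolimits_{w\le t}\binom{n-1}w^{-1}L_w(k)^2 .
$$
Write $u_j=U_{t,j}$. In view of \eqref{eq:U}, it suffices to prove that
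\begin{equation}\label{eq:uj}
u_j^2\ge\frac cn\sum\nolimits_{w\le t}U_{w,j}^2
\end{equation}
for all but $\delta n$ values $j\in\{0,\dots,n-1\}$. Note that $\lambda_t\ge1$ and $\alpha_t\ge\eps n$.

{\bf Step 1.} Suppose that $|\lambda_j|\ge2\alpha_t$. Since $0=\alpha_0<\alpha_1<\dots<\alpha_t$, induction in \eqref{eq:rec} gives, for $w<t$,
$$
\alpha_{w+1}|U_{w+1,j}|\ge(2\alpha_t-\alpha_w)|U_{w,j}|\ge\alpha_{w+1}|U_{w,j}| .
$$
Thus $|U_{w,j}|\le|u_j|$ for $w\le t$, and \eqref{eq:uj} holds with $c=1$.

Put $\zeta=\delta/10$. We discard the at most $\zeta n+2$ indices with $2(1-\zeta)\alpha_t<|\lambda_j|<2\alpha_t$. There remains the interval
$$
J=\{j:\ |\lambda_j|\le2(1-\zeta)\alpha_t\}.
$$

{\bf Step 2.} For $j$ within a bounded distance of $J$ and large $n$,
$$
4\alpha_j^2-\lambda_t^2=4\alpha_t^2-\lambda_j^2+O(n)\ge cn^2 .
$$
Hence $\alpha_j\asymp n$ and $\alpha_{j+1}/\alpha_j=1+O(1/n)$. The numbers $\xi_j=\lambda_t/\alpha_j$ satisfy
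$$
2\lambda_t/n\le\xi_j\le C\lambda_t/n,\qquad\xi_j\le2-c .
$$
By the symmetry of $U$, relation \eqref{eq:rec} gives
\begin{equation}\label{eq:local}
u_{j+1}=\xi_j\bigl(1+O(1/n)\bigr)u_j-\bigl(1+O(1/n)\bigr)u_{j-1}.
\end{equation}
The usual Tur\'an form $Q_j=u_j^2-\xi_ju_ju_{j+1}+u_{j+1}^2$ is comparable to $u_j^2+u_{j+1}^2$. This form is invariant under a recurrence with constant coefficients, so \eqref{eq:local} implies that $Q_j=Q_{j-1}(1+O(1/n))$. Therefore the numbers $u_j^2+u_{j+1}^2$, $j\in J$, are all comparable to each other.

By \eqref{eq:rec} and the orthogonality of $U$, we have $\sum_j\lambda_j^2u_j^2=\alpha_t^2+\alpha_{t+1}^2=(2+o(1))\alpha_t^2$. Since $\zeta<1/10$, Chebyshev's inequality gives $\sum_{j\notin J}u_j^2\le2/3$. As $\sum_ju_j^2=1$, we conclude that
\begin{equation}\label{eq:amp}
u_j^2+u_{j+1}^2\ge c/n,\qquad j\in J .
\end{equation}

For $0<\omega<1$ let $J_\omega=\{j\in J:|u_j|\le\omega|u_{j+1}|\}$. On $J\setminus J_\omega$ we have $u_j^2\ge c\,\omega^2/(2n)$ by \eqref{eq:amp}, while the sum in \eqref{eq:uj} is at most $1$. It is thus enough to find $\omega=\omega(\eps,\delta)$ such that $|J_\omega|\le\delta n/2$. We treat small and large $\lambda_t$ separately.

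{\bf Step 3.} Let $1\le\lambda_t\le\gamma n$, where $\gamma$ is a small constant to be chosen. Put $r_j=u_j/u_{j+1}$. Because $\lambda_t\ge1$, we have $1/n\le\xi_j$; this is the point at which the argument fails for hemispheres. If $j\in J$ and $|r_j|\le1$, two applications of \eqref{eq:local} give
$$
\frac{u_{j+2}}{u_{j+1}}=\xi_j-r_j+O\bigl(\xi_j(\xi_j+|r_j|)\bigr),\qquad\frac{u_{j+3}}{u_{j+1}}=-1+O(\xi_j).
$$
For small $\gamma$ it follows that $r_{j+2}=r_j-\xi_j+O(\xi_j(\xi_j+|r_j|))$. So there are constants $\gamma_0,\omega_0\in(0,1)$ and $C_1\ge1$ such that for $\gamma\le\gamma_0$,
\begin{equation}\label{eq:drift}
\lambda_t/n\le r_j-r_{j+2}\le C_1\lambda_t/n\qquad\text{whenever }j\in J,\ |r_j|\le\omega_0 .
\end{equation}

Let $\omega\le\omega_0/2$, $j\in J_\omega$, and $l=\lfloor\omega_0n/(2C_1\lambda_t)\rfloor$. By \eqref{eq:drift} and induction,
$$
-\omega_0\le r_{j+2i}\le\omega-i\lambda_t/n\qquad\text{for }0\le i\le l\text{ such that }j+2i\in J .
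$$
Hence at most $1+2\omega n/\lambda_t$ terms of the progression $j,j+2,\dots,j+2l$ belong to $J_\omega$. Proceeding from left to right, we can cover the elements of $J_\omega$ of a given parity by at most $1+n/(2l+2)\le2C_1\lambda_t/\omega_0$ such progressions. Therefore
$$
|J_\omega|\le\frac{4C_1\lambda_t}{\omega_0}\Bigl(1+\frac{2\omega n}{\lambda_t}\Bigr)\le\frac{4C_1}{\omega_0}(\gamma+2\omega)n .
$$
Now fix $\gamma=\min(\gamma_0,\delta\omega_0/(24C_1))$. Then $|J_\omega|\le\delta n/2$ for all $\omega\le\gamma$.

{\bf Step 4.} Let $\lambda_t>\gamma n$, and put $\Delta=\lceil8/\delta\rceil$. For $j\in J$ write $\xi_j=2\cos\vartheta_j$ with $c\le\vartheta_j<\pi/2$. If $j\in J_\omega$, then by \eqref{eq:local},
$$
\frac{u_{j+i}}{u_{j+1}}=\frac{\sin i\vartheta_j}{\sin\vartheta_j}+O(\omega+1/n),\qquad1\le i\le\Delta+1 .
$$
Suppose that also $j+i\in J_\omega$ for some $1\le i\le\Delta$. Then $\sin i\vartheta_j=O(\omega+1/n)$. This confines $\vartheta_j$, and with it $\xi_j$, to a union of $O(1)$ intervals of length $O(\omega+1/n)$. Since $\xi_j\ge2\gamma$, the same is true of
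$$
\frac{(\lambda_t/n)^2}{\xi_j^2}=\frac{\alpha_j^2}{n^2}=\frac14-\Bigl(\frac jn-\frac12\Bigr)^2 .
$$
There are only $O(n\sqrt{\omega+1/n})$ such indices $j$. The other elements of $J_\omega$ are more than $\Delta$ apart. Thus
$$
|J_\omega|\le1+\delta n/8+O\bigl(n\sqrt{\omega+1/n}\bigr),
$$
which is at most $\delta n/2$ for a sufficiently small $\omega\le\gamma$ and large $n$.
\end{proof}

{\em Remark 4.1.} We have not determined the order of $D_2^{(t)}(n,N)$ for $N=2^{o(n)}$, where \eqref{eq:lower} holds but need not be sharp. Nor do we know how close $N$ can be to $2^n$ before a bound of this kind fails; by Remark 2.1 it can fail at $N=2^n/(n+1)$. Theorem \ref{thm:lower} makes no claim for $p<2$.

\begin{thebibliography}{10}

\bibitem{Barg}
A.~Barg, ``Stolarsky's invariance principle for finite metric spaces,'' \emph{Mathematika}, vol.~67, no.~1, pp. 158--186, 2021.

\bibitem{BS}
A.~Barg and M.~Skriganov, ``Bounds for discrepancies in the Hamming space,'' arXiv:2007.09721, 2020.

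\bibitem{BMS}
D.~Bilyk, M.~Mastrianni, and S.~Steinerberger, ``Single radius spherical cap discrepancy via gegenbadly approximable numbers,'' arXiv:2308.00694, 2023.

\bibitem{BGGM}
L.~Brandolini, B.~Gariboldi, G.~Gigante, and A.~Monguzzi, ``Single radius spherical cap discrepancy on compact two-point homogeneous spaces,'' arXiv:2406.03830, 2024.

\bibitem{Del}
P.~Delsarte, ``Four fundamental parameters of a code and their combinatorial significance,'' \emph{Information and Control}, vol.~23, pp. 407--438, 1973.

\bibitem{Doron}
D.~Doron, T.~Leonov, J.~Mosheiff, H.~Navas, N.~Resch, and J.~Ribeiro, ``Discrepancy for random linear codes,'' arXiv:2606.24471, 2026.

\bibitem{GZ}
V.~Grishin and A.~L. Zabokritskiy, ``Quantitative tiling stability from quadratic discrepancy in Hamming spaces,'' arXiv:2608.25716, 2026.

\bibitem{KaL}
G.~Kalai and N.~Linial, ``On the distance distribution of codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~41, no.~5, pp. 1467--1472, 1995.

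\bibitem{KL}
I.~Krasikov and S.~Litsyn, ``On integral zeros of Krawtchouk polynomials,'' \emph{J. Combin. Theory Ser. A}, vol.~74, pp. 71--99, 1996.

\bibitem{Lit}
S.~Litsyn, ``New upper bounds on error exponents,'' \emph{IEEE Trans. Inform. Theory}, vol.~45, no.~2, pp. 385--398, 1999.

\bibitem{MS}
F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. Amsterdam: North-Holland, 1977.

\bibitem{Mont}
H.~L. Montgomery, \emph{Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis}. Providence, RI: Amer. Math. Soc., 1994.

\bibitem{Nied}
H.~Niederreiter, \emph{Random Number Generation and Quasi-Monte Carlo Methods}. Philadelphia, PA: SIAM, 1992.

\bibitem{PB}
M.~Pathegama and A.~Barg, ``Smoothing of binary codes, uniform distributions, and applications,'' \emph{Entropy}, vol.~25, no.~11, p. 1515, 2023.

\bibitem{Zab}
A.~L. Zabokritskiy, ``Perfect codes as exact minimizers of quadratic discrepancy in $q$-ary Hamming spaces,'' arXiv:2608.01134, 2026.

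\end{thebibliography}
\end{document}
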